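# Universality of the mean field phase diagram for the random-cluster heat-bath dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

On the complete graph, the random-cluster model with cluster weight $q>1$ has three thresholds $\lambda_s\le\lambda_c\le\lambda_S$. The middle one is the phase transition, and the outer two bound a window of metastability. We show that the same three numbers govern the heat-bath dynamics, with edge probability $1-e^{-\lambda/d}$, on every $d$-regular graph without sparse cuts. Precisely, let the graph have $n$ vertices and $m$ edges, and let $\kappa d$ be the size of the smallest cut with at least $d/2$ vertices on each side. We assume $\kappa\ge C_0(q,\lambda)\log n$. This forces $d=\Omega(\log n)$, but requires no expansion, girth or symmetry.

On these graphs the mixing time is $\Theta(m\log n)$ for $\lambda\notin[\lambda_s,\lambda_S]$ and $e^{\Omega(\kappa)}$ for $\lambda\in(\lambda_s,\lambda_S)$. For every $\lambda\ne\lambda_c$, the chain reaches equilibrium in $O(m\log n)$ steps from the empty configuration (below $\lambda_c$) or the full one (above $\lambda_c$). On the complete graph, this gives the tight bound $\Theta(n^2\log n)$ everywhere outside the closed window, where the best general bound was $\tilde O(n^3)$.

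## 1 Problem and Motivation

The *random-cluster model* on a graph $G=(V,E)$ has parameters $p\in(0,1)$ and $q>0$. It gives each set $\omega\subseteq E$ of *open* edges the probability

$$\pi(\omega)\propto p^{|\omega|}(1-p)^{|E|-|\omega|}q^{c(\omega)},$$

where $c(\omega)$ counts the connected components, or *clusters*, of $(V,\omega)$. The case $q=1$ is independent $p$-percolation. For integer $q$, coloring the clusters at random gives the ferromagnetic Potts model [16].

Throughout, $q>1$ is real and $G$ is a simple $d$-regular graph with $n$ vertices and $m$ edges. We set $p=1-e^{-\lambda/d}$ for a fixed $\lambda>0$, which corresponds to inverse temperature $\lambda/d$ in the Potts model.

### 1.1 The heat-bath dynamics

One step of the heat-bath dynamics picks a uniformly random edge $e$ and resamples it from $\pi$ given the other edges. The edge becomes open with probability

$$p_e=\begin{cases}p&\text{if its endpoints are connected in }\omega\setminus e,\\[2pt] \hat p=\dfrac{p}{p+q(1-p)}&\text{otherwise.}\end{cases}$$

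Blanca [3] proved that on $K_n$ this chain mixes in $O(n^2\log n)$ steps when $\lambda<\min\{\lambda_c,2\}$. One motivation given there for studying $K_n$ is an informal *universality conjecture*, according to which mean field mixing behavior should persist on many other graphs. We prove a precise form of this conjecture, for all real $q>1$ and on both sides of the phase transition.

## 2 Background and Related Work

### 2.1 Markov chain convergence

The *mixing time* $t_{mix}$ is the number of steps needed, from the worst start, to come within total variation distance $1/4$ of $\pi$. For a reversible chain, $t_{mix}\ge(\mathrm{gap}^{-1}-1)\log2$. The spectral gap is at most twice the stationary flow out of a set divided by its measure, for any set of measure at most $1/2$ [20].

Using the same edge and the same uniform number in all copies of the chain preserves inclusion. This *monotone coupling* also orders two chains with different parameters, provided $p\le p'$ and $\hat p\le\hat p'$.

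We use the FKG inequality for $\pi$ and *Holley's criterion* [16]. The criterion compares a random set with a product measure or a ferromagnetic Ising measure. If the conditional probability of each element, given the others, is always at least the corresponding probability under that measure, then the set stochastically dominates the measure. The reverse statement also holds.

### 2.2 Previous Work

The mean field thresholds are defined through the function

$$F(x)=\frac{e^x-1}{e^x+q-1}.$$

For $q\le2$, all three equal $q$. For $q>2$ they are

$$\lambda_s=\inf_{x>0}\frac{x}{F(x)}\quad<\quad\lambda_c=\frac{2(q-1)\log(q-1)}{q-2}\quad<\quad\lambda_S=q.$$

Let $\theta^*$ be the largest solution of $\theta=F(\lambda\theta)$. Put $\bar\theta=0$ for $\lambda<\lambda_c$ and $\bar\theta=\theta^*$ for $\lambda>\lambda_c$. Bollobás, Grimmett and Janson [8] showed that on $K_n$ the largest cluster has $(\bar\theta+o(1))n$ vertices.

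Blanca and Sinclair [6] showed that on $K_n$ the non-local Chayes–Machta dynamics is fast outside $[\lambda_s,\lambda_S]$, and that both it and the heat-bath dynamics are slow inside. Gheissari, Lubetzky and Peres [15] improved the lower bound to $e^{\Omega(n)}$. For the heat-bath dynamics outside the window, Blanca, Sinclair and Zhang [7] obtained $\tilde O(n^3)$ and stated the conjectured bound $\tilde O(n^2)$.

A similar picture is known for random regular graphs of fixed degree. Mixing takes $\Theta(n\log n)$ steps below the window [4], exponentially many inside it for integer $q$ [11], and $n^{1+o(1)}$ above it [5, 21]. Extremal starts on these graphs were studied in [12], and Galanis and Štefankovič [13] proved convergence within the corresponding phase in $n^{3/2+o(1)}$ steps. These proofs use the randomness or the locally treelike structure of the graph.

On deterministic expanders, algorithms that approach the transition from the low temperature side take $q$ large compared with $d$ [9, 18]. Some assumption on the graph is expected to be necessary there: for integer $q\ge3$, approximating the partition function on bounded-degree graphs is #BIS-hard above the order–disorder threshold [14]. Basak and Mukherjee [1] showed that the Potts free energy of regular graphs of large degree is that of the mean field. An estimate at that precision does not control the mixing time.

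## 3 Approach and Uniqueness

### 3.1 Results

Let $\partial S$ be the set of edges leaving $S\subseteq V$, and define

$$\kappa=\min\{|\partial S|/d:\ d/2\le|S|\le n-d/2\}.$$

In each theorem below, $G$ is any $d$-regular graph with

$$\kappa\ge C_0\log n.\tag{1}$$

The constants depend only on $q$ and $\lambda$, and in Theorem 3 also on $\varepsilon$.

**Theorem 1.** *Let $q>1$ and assume (1).*

*(a) If $\lambda<\lambda_s$ or $\lambda>\lambda_S$, then $t_{mix}=\Theta(m\log n)$.*

*(b) If $\lambda_s<\lambda<\lambda_S$, then $t_{mix}\ge e^{c\kappa}$.*

**Theorem 2.** *Let $q>1$ and $\lambda\neq\lambda_c$, and assume (1). Start the dynamics from $\emptyset$ if $\lambda<\lambda_c$ and from $E$ if $\lambda>\lambda_c$. After $Cm\log n$ steps it is within total variation distance $n^{-8}$ of $\pi$.*

The proofs require the equilibrium transition to be universal as well, in the neighborhood of every vertex at once.

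**Theorem 3.** *Let $q>1$, $\lambda\ne\lambda_c$ and $\varepsilon>0$, and assume (1). With $\pi$-probability at least $1-e^{-c\kappa}$:*

*(i) no union of at most two clusters contains more than $(\bar\theta+\varepsilon)d$ neighbors of any vertex;*

*(ii) if $\lambda>\lambda_c$, one cluster contains at least $(\bar\theta-\varepsilon)d$ neighbors of every vertex.*

The following graphs have $\kappa=\Omega(d)$, so they satisfy (1) once $d\ge C\log n$.

- The complete graph. Theorem 1(a) proves the conjectured bound of [7] outside the closed window.
- Every regular graph with edge expansion at least a fixed fraction of $d$, however small.
- Tori of any fixed dimension, including rings, in which vertices within $\ell_\infty$-distance $r$ are joined. To see this, tile the torus by boxes of side about $r/2$ and consider which side of the cut holds the majority of each box.

Hypothesis (1) cannot be replaced by connectivity and large degree. Let $q>2$ and $\lambda>q$. Choose $k\equiv d \pmod 2$ with $k/d$ fixed and $\lambda k/d\in(\lambda_s,\lambda_S)$. For each vertex $v$ of $K_{k+1}$, take a copy of $K_{d+1}$, delete a matching of size $(d-k)/2$ from it, and join the endpoints of the matching to $v$. The resulting graph is connected and $d$-regular, with $n=O(d^2)$. The edges of $K_{k+1}$ follow their own mean field dynamics inside the window, so $t_{mix}=e^{\Omega(d)}$.

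### 3.2 Methods

**Conventions.** Constants $c,C>0$ may depend on $q$, $\lambda$ and small parameters fixed along the way. They never depend on $C_0$, which is chosen last. Since $\kappa\le d<n$, we may assume that $d$ and $n$ are large. A quantity is *negligible* if it is at most $n^Ce^{-c\kappa}$. An event holds *w.h.p.* if its complement has negligible probability.

Write $\omega-S$ for $\omega$ with all edges touching $S\subseteq V$ closed. Let $N(v)$ be the neighborhood of $v$ in $G$, and put

$$\theta_v(K)=\frac{|K\cap N(v)|}{d},\qquad (Af)_v=\frac1d\sum_{w\in N(v)}f_w.$$

Then $\sum_v\theta_v(K)=|K|$ and $\sum_v(Af)_v=\sum_vf_v$. Every $S\subseteq V$ satisfies

$$|\partial S|\ge d\min\{|S|/2,\ |V\setminus S|/2,\ \kappa\}.\tag{2}$$

Each edge is closed with conditional probability at least $1-p$. Hence for $f\ge0$ and $B\subseteq E$,

$$\pi\big(f(\omega\setminus B)\big)\le e^{\lambda|B|/d}\,\pi(f).\tag{3}$$

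The same holds for percolation with parameter at most $p$.

**The fixed point.** The function $F$ is an affine image of a shifted logistic function. So $F(\lambda\theta)-\theta$ has at most three real zeros counted with multiplicity, one of which is $0$. If $\lambda<\lambda_s$, then $\theta^*=0$. If $\lambda>\lambda_s$, the difference is positive somewhere in $(0,\theta^*)$, which makes $\theta^*$ a simple zero. Thus for $\lambda\ne\lambda_s$ there is $\rho_0<1$ with

$$F(\lambda\theta)\le\theta^*+\rho_0(\theta-\theta^*)_+\qquad(\theta\le1).\tag{4}$$

Since $F'(0)=1/q$, we have $\lambda F'(\lambda\bar\theta)<1$ for all $\lambda\ne\lambda_c$. For $\lambda>q$ there is a negative zero, so $F(\lambda\theta)>\theta$ on all of $(0,\theta^*)$.

**The edges at a vertex.** Let $\varphi(x)=\log\frac{e^x+q-1}{q}$. This function is convex, $\varphi(0)=0$, and $F=1-e^{-\varphi}$. Given $\omega-v$, the edges from $v$ to different clusters $K$ of $\omega-v$ are independent under $\pi$. The configurations of the edges to $K$ have total weight $1+(e^{\lambda\theta_v(K)}-1)/q$, relative to all of them being closed. Therefore, for any $T\subseteq V\setminus v$ determined by $\omega-v$,

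$$-\log\pi(\text{no open edge from $v$ to $T$}\mid\omega-v)=\sum_K\big[\varphi(\lambda\theta_v(K))-\varphi(\lambda\theta_v(K\setminus T))\big].\tag{5}$$

**Distance from local equilibrium.** For a probability measure $\mu=h\pi$, define

$$D_e=\pi\big(|h(\omega)-h(\omega\setminus e)|\big),\qquad D(\mu)=\sum_eD_e,\qquad\delta_v=\pi\big(|h(\omega)-h(\omega-v)|\big).$$

Let $M(\mu)=|\mu(|\omega|)-\pi(|\omega|)|$. If $h$ is monotone, then $\mu$ and $\pi$ are stochastically ordered by FKG, so $\|\mu-\pi\|_{TV}\le M(\mu)$.

**Lemma 4.** *(i) $\sum_v\delta_v\le2e^\lambda D(\mu)$.*

*(ii) If $|f|\le1$ and $\pi(f\mid\omega-v)\le0$, then $\mu(f)\le\delta_v$.*

*(iii) The law $\mu_t$ of the chain started from $\emptyset$ or $E$ has a monotone density, and*
$$M(\mu_t)-M(\mu_{t+1})\ge\frac{D(\mu_t)}{2m}.$$

*Proof.* For (i), close the edges at $v$ one at a time and use (3). This gives $\delta_v\le e^\lambda\sum_{e\ni v}D_e$. For (ii), note that $\pi(h(\omega-v)f)\le0$.

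For (iii), reversibility gives $h_{t+1}=Ph_t$, where $P$ is the transition matrix. The monotone coupling shows that $P$ preserves monotone functions. Monotone densities are used in this way by Peres and Winkler [22]. Next,

$$\mu_t(|\omega|)-\mu_{t+1}(|\omega|)=\frac1m\sum_e\pi\big(h_t\,(\mathbf 1_{e\in\omega}-p_e)\big)=\frac1m\sum_e\pi\big((h_t(\omega)-h_t(\omega\setminus e))(1-p_e)\big).$$

All the differences have the same sign as $\mu_t(|\omega|)-\pi(|\omega|)$, and $p_e\le1/2$. ∎

So either the edge count is moving quickly toward equilibrium, or $\mu_t$ nearly satisfies the equilibrium identity (5). If we can show $M(\mu_t)\le CD(\mu_t)$ up to a small error, then $M(\mu_t)$ decays at rate $\Omega(1/m)$.

### 3.3 Proof Overview

As in [3], we compare each extremal chain with the stationary distribution. The argument of [3] bounds the effect of the worst placement of the disagreeing edges. We use Lemma 4 instead.

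Let $\lambda\ne\lambda_c$, fix a small $\varepsilon>0$, and let $\ell=O(\log n)$. If $\bar\theta>0$, take $\varepsilon\le\bar\theta/12$ and call a cluster *giant* if it has at least $\frac23\bar\theta n$ vertices. Define two events.

- $\mathcal U_v$: some clusters $K,K'$ of $\omega$, possibly equal, have $\theta_v(K\cup K')>\bar\theta+\varepsilon$.
- $\mathcal L_v^S$: no giant cluster $K$ of $\omega-S$ has $\theta_v(K)\ge\bar\theta-\varepsilon$.

If $\bar\theta=0$, no cluster is called giant and $\mathcal L_v^S$ is defined to be empty. The event $\mathcal U_v$ is increasing and $\mathcal L_v^S$ is decreasing. Put

$$\operatorname{err}(\mu)=\sum_v\Big(\mu(\mathcal U_v)+\max_{|S|\le\ell}\mu(\mathcal L_v^S)\Big).$$

By Theorem 3 and (3), $\operatorname{err}(\pi)$ is negligible.

**Proposition 5.** *For small enough $\varepsilon$ and a suitable $\ell=O(\log n)$, every $\mu$ with a monotone density satisfies*
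$$M(\mu)\le C\big(D(\mu)+\operatorname{err}(\mu)+\operatorname{err}(\pi)+n^{-10}\big).$$

The next two lemmas hold for every small $\varepsilon$ and every $\ell=O(\log n)$.

**Lemma 6.** *Suppose that either (a) $q\ge2$ and $\lambda\notin[\lambda_s,\lambda_c]$, or (b) $q<2$, $\lambda>q$ and $\mu$ has an increasing density. Then $\sum_v\mu(\mathcal U_v)\le CD(\mu)$, up to a negligible term.*

**Lemma 7.** *Let $\lambda>q$. Suppose that $\omega\sim\mu$ can be coupled to contain a $\hat p$-percolation, except with probability $\beta$. Then $\sum_v\max_{|S|\le\ell}\mu(\mathcal L_v^S)\le C(D(\mu)+n\beta)$, up to a negligible term.*

*Proof of Theorem 2 and of the upper bound in Theorem 1(a).* Suppose an extremal chain satisfies

$$\operatorname{err}(\mu_t)\le CD(\mu_t)+\beta_0\quad\text{for all }t\ge t_0,\tag{6}$$

where $t_0=O(m\log n)$ and $\beta_0\ge n^{-10}$. Proposition 5 and Lemma 4(iii) give

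$$M(\mu_{t+1})-C\beta_0\le(1-c/m)\,(M(\mu_t)-C\beta_0).$$

So $M(\mu_t)=O(\beta_0)$ after $O(m\log n)$ steps. In the following cases, (6) holds with $\beta_0=n^{-10}$.

1. *From $\emptyset$, with $\lambda<\lambda_c$.* Here $\mu_t(\mathcal U_v)\le\pi(\mathcal U_v)$.
2. *From $E$, with $\lambda>\lambda_c$.* Here $\mu_t(\mathcal L_v^S)\le\pi(\mathcal L_v^S)$, and Lemma 6 applies.
3. *From $\emptyset$, with $\lambda>q$.* Again $\mu_t(\mathcal U_v)\le\pi(\mathcal U_v)$. Once every edge has been updated, the chain contains a coupled stationary chain for $\hat p$-percolation. This is the burn-in of [3]. So Lemma 7 applies with $\beta=me^{-t/m}$.
4. *From $E$, with $\lambda<\lambda_s$ and $q\ge2$.* Lemma 6 applies.

It remains to start from $E$ with $\lambda<q<2$. This chain is dominated by the one with $q'=2$ and a fixed $\lambda'\in(2\lambda/q,2)$. Case 4 and Theorem 3, applied to that chain, give (6) with $\beta_0=O(n^{-9})$.

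Cases 1 and 2 prove Theorem 2. Outside $[\lambda_s,\lambda_S]$ both extremal chains are covered. The sum of their two values of $M$ bounds the probability that the monotone coupling has not coalesced. ∎

### 3.4 Proof of Proposition 5

We linearize (5) around $\bar\theta$, deleting one more vertex at each use. This resembles the self-avoiding walk recursion of Weitz [23].

Couple $\mu$ and $\pi$, in the appropriate order, as $Y\subseteq X$. Write $\Delta f=\mathrm E[f(X)-f(Y)]$. Let $\Gamma(\omega)$ be the union of the giant clusters, and let $\Gamma_y(\omega)$ be its union with the cluster of $y$. We allow a dummy value $y=\circ$, with $\Gamma_\circ=\Gamma$. These sets increase with $\omega$. Define

$$u_j(v)=\max_{|S|\le j,\ y\notin S}\Delta\mathbf 1\{v\in\Gamma_y(\omega-S)\}.$$

**Exceptional configurations.** Let $\mathcal T$ be the event that some subgraph of $\omega$ has two giant clusters. On $\mathcal T$, a union of at most two clusters of $\omega$ has at least $\frac43\bar\theta n$ vertices. Then $\mathcal U_w$ holds for at least $\bar\theta n/4$ vertices $w$. Hence $n\mu(\mathcal T)\le C\sum_w\mu(\mathcal U_w)$, and likewise for $\pi$.

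Fix $|S|\le j<\ell$, $y\notin S$ and $v\notin S\cup\{y\}$. For other $v$ the indicator above is constant. Put $S'=S\cup\{v\}$, and call $\omega$ *regular* if it lies outside $\mathcal T\cup\mathcal U_v\cup\mathcal L_v^{S'}$. Let $r_v$ be the maximum over $S$ of the $(\mu+\pi)$-measure of the irregular configurations. Then

$$\sum_vr_v\le C(\operatorname{err}(\mu)+\operatorname{err}(\pi)).$$

**One step of the recursion.** Let $T=\Gamma_y(\omega-S')$. If $\omega$ is regular and $\bar\theta>0$, then each of $\omega-S'$, $\omega-S$ and $\omega-v$ has exactly one giant cluster. So for regular $\omega$, we have $v\in\Gamma_y(\omega-S)$ if and only if $v$ has an open edge to $T$. Set

$$a=\theta_v(\Gamma(\omega-v)),\quad a'=\theta_v(\Gamma(\omega-S')),\quad b=\theta_v(\Gamma_y(\omega-v)),\quad b'=\theta_v(T).$$

All four are increasing in $\omega$. For regular $\omega$ they lie in $[\bar\theta-\varepsilon,\bar\theta+\varepsilon]$. Moreover,

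$$z:=\theta_v(T\setminus\Gamma(\omega-v))=\min\{b-a,\ b'-a'\}.$$

Indeed, if $y=\circ$ or $y\in\Gamma(\omega-v)$, then $z=0=b-a$. Otherwise $z=b'-a'\le b-a$.

For regular $\omega$, at most two clusters contribute to (5). Write $\varphi(x)=x/q+\psi(x)$. The conditional probability of an open edge from $v$ to $T$ is then $Q=1-e^{-\Lambda}$, where

$$\Lambda=\frac{\lambda b'}q+\psi(\lambda a)+\Big[\psi(\lambda(b-a))-\psi(\lambda(b-a-z))-\psi(\lambda(a-b'+z))\Big].$$

Regard this as a function of $(a,a',b,b')$ on the cube $[\bar\theta-\varepsilon,\bar\theta+\varepsilon]^4$. The arguments in the bracket are $O(\varepsilon)$ and $\psi'(0)=0$, so the bracket is $O(\varepsilon)$-Lipschitz. Up to $O(\varepsilon)$, the Lipschitz constants of $Q$ in the four coordinates are therefore

$$(1-\bar\theta)\lambda\psi'(\lambda\bar\theta),\qquad0,\qquad0,\qquad(1-\bar\theta)\lambda/q.$$

These numbers sum to $\lambda F'(\lambda\bar\theta)<1$. Fix $\varepsilon$ so that the true Lipschitz constants sum to some $\rho<1$.

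Each of $\Delta a,\Delta a',\Delta b,\Delta b'$ is at most $(Au_{j+1})_v$. By Lemma 4(ii), replacing the indicator of an open edge to $T$ by its conditional probability changes $\Delta$ by at most $\delta_v$. Consequently,

$$u_j\le\rho Au_{j+1}+\delta+2r.$$

Sum over $v$ and iterate, using $u_\ell\le1$. Choosing $\ell$ with $\rho^\ell n\le n^{-10}$ gives

$$\sum_vu_0(v)\le\frac1{1-\rho}\sum_v(\delta_v+2r_v)+n^{-10}.\tag{7}$$

**From connections to edges.** For $e=vw$, let $\tau_e$ indicate that $v$ and $w$ are connected in $\omega$. The function

$$\mathbf 1_{e\in\omega}-p(1-1/q)\tau_e-p/q$$

is bounded by $1$ and has $\pi$-conditional mean zero given $\omega\setminus e$. Hence $\Delta\mathbf 1_{e\in\omega}\le D_e+p\,\Delta\tau_e$.

Suppose $v$ and $w$ are connected in $X$ but not in $Y$, and $Y\notin\mathcal T$. One of them, say $v$, lies outside $\Gamma(Y)$. Then $v\in\Gamma_w(X)\setminus\Gamma_w(Y)$. So $\Delta\tau_e\le u_0(v)+u_0(w)+\Pr[Y\in\mathcal T]$. Now sum over $e$, and use $pd\le\lambda$, (7) and Lemma 4(i). ∎

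### 3.5 Concentration and colorings

The next lemma adapts Chatterjee's use of Stein's method for concentration [10]. It allows errors in the conditional means, and its bound is linear in those errors.

**Lemma 8.** *Let $\nu$ be a measure of mass at most $1$. Let $T=\sum_{w\in U}Y_w$, where $|Y_w|\le B$. Suppose that for each $w$ there is a $\sigma$-field $\mathcal F_w$ such that:*

- *$\nu(Y_wf)\le\delta'_w$ for all $\mathcal F_w$-measurable $f$ with values in $[0,1]$;*
- *$|T-T_w|\le B$ for some $\mathcal F_w$-measurable $T_w$.*

*Then, for $\varepsilon_1>0$ and with constants depending only on $B$ and $\varepsilon_1$,*
$$\nu(T\ge\varepsilon_1|U|)\le\frac C{|U|}\sum_w\delta_w'+Ce^{-c|U|}.$$

*Proof.* Put $k=|U|$ and $f(x)=\min\{1,e^{s(x-\varepsilon_1k)}\}$, where $B(e^{sB}-1)=\varepsilon_1/2$. Then $|f(T)-f(T_w)|\le(e^{sB}-1)f(T)$. Summing the bounds $\nu(Y_wf(T_w))\le\delta_w'$ gives

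$$\nu\big((T-\varepsilon_1k/2)f(T)\big)\le\sum_w\delta_w'.$$

The integrand is at least $\varepsilon_1k/2$ when $T\ge\varepsilon_1k$. It is always at least $-(B+\varepsilon_1)ke^{-s\varepsilon_1k/2}$. ∎

Following [8], color each cluster red with probability $1/q$ and green otherwise. Let $\hat\pi$ be the joint law of $\omega\sim\pi$ and the colors, and let $R$ be the red set. Given the colors, the edges inside $R$ form a $p$-percolation. Put $\sigma_v=1$ for red $v$ and $\sigma_v=-1/(q-1)$ for green $v$, so that each cluster's value has mean zero. Let $x=A\sigma$.

Let $\mathcal F_v$ be generated by $\omega-v$ and the colors of $V\setminus v$. Summing over the edges at $v$, the conditional odds that $v$ is red are

$$\frac{e^{\lambda\theta_v(R)}}{q-1}\prod_K\Big(1+\frac{e^{\lambda\theta_v(K)}-1}{q-1}\Big)^{-1},$$

where $K$ runs over the green clusters of $\omega-v$. For $0\le y\le\lambda$ we have $\log(1+\frac{e^y-1}{q-1})=\frac y{q-1}+O(y^2)$. When $q\ge2$, the left side is also at least $\frac y{q-1}$, by convexity.

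For a small parameter $\eta$, call a cluster *big* if it has more than $\eta d$ vertices. Let $\mathcal N$ be the number of big clusters. We obtain:

**(C1)** If $q\ge2$, the odds are at most $e^{\lambda x_v}/(q-1)$. So $\hat\pi(\sigma_v\mid\mathcal F_v)\le F(\lambda x_v)$.

**(C2)** If $\omega-v$ has no big green cluster, the odds are $e^{\lambda x_v+O(\eta)}/(q-1)$. So $\hat\pi(\sigma_v\mid\mathcal F_v)=F(\lambda x_v)+O(\eta)$.

Let $\nu_s$ be the Ising measure on colorings whose conditional odds are exactly $e^{\lambda x_v-s}/(q-1)$. Comparing with it is in the spirit of the rank 2 approximation of Bencs, Borbényi and Csikvári [2].

**Lemma 9.** *Let $q>2$, $\lambda\ne\lambda_c$ and $\varepsilon_1>0$. For small fixed $s\ge0$, w.h.p. under $\nu_s$ we have $|x_v-\bar\theta|\le\varepsilon_1$ for all $v$.*

*Proof.* In terms of spins $I_v=\pm1$, the log-odds are $2(J(AI)_v+H)$, where

$$J=\frac{\lambda q}{4(q-1)},\qquad 2H=\frac{(q-2)(\lambda-\lambda_c)}{2(q-1)}-s.$$

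Suppose $H>0$. The other case follows by flipping all spins.

Consider arbitrary fields $H_u\ge H/2$. The GHS inequality [17] says that $\mathrm EI_w$ is concave when all fields are multiplied by a common nonnegative factor. It vanishes when that factor is zero. Therefore $\sum_uH_u\operatorname{Cov}(I_w,I_u)\le\mathrm EI_w\le1$.

The covariances are nonnegative, so $\sum_{w\in N(v)}I_w$ has variance at most $2d/H$ for all such fields. This bounds the second derivative of its log moment generating function on $[-H/2,H/2]$. So w.h.p. $(AI)_v$ is within any fixed distance of its mean.

The means $y_v=\mathrm EI_v\ge0$ satisfy $y_v=\tanh(H+J(Ay)_v)+O(d^{-1/2})$. Considering the smallest and the largest $y_v$ shows that all are within $o(1)$ of the unique positive root of $y=\tanh(H+Jy)$.

For $s=0$, the roots of this equation correspond to the fixed points of $\theta\mapsto F(\lambda\theta)$. If $H>0$, the positive root is the largest one and corresponds to $\theta^*$. If $H<0$, the unique negative root is $2/q-1$ and corresponds to $0$. In both cases the root is continuous in $s$. ∎

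### 3.6 Percolation

**Lemma 10.** *For each $\gamma>0$ there is $\theta_0>0$ with the following property. Let $p'\le\lambda/d$, and let $R$ be a fixed set with $p'|N(v)\cap R|\ge1+\gamma$ for all $v\in V$. In $p'$-percolation on the edges inside $R$, let $W$ be the union of the clusters of size at least $\theta_0d$. Then w.h.p. $\theta_v(W)\ge\theta_0$ for all $v$.*

*Proof.* Fix $B\subseteq R$ of size $a=\lceil a_0d\rceil$, for a small constant $a_0$. Explore for $a$ steps. Each step processes a discovered, unprocessed vertex or, if there is none, a new vertex of $B$. It tests $\lceil(1+\gamma/2)/p'\rceil$ edges from that vertex to undiscovered vertices of $R$. This is possible while fewer than $\gamma d/(3\lambda)$ vertices have been discovered.

Except with probability $2e^{-c_1a}$, the number of successful tests lies between $(1+\gamma/4)a$ and $(2+\gamma)a$. In that case the exploration completes, and at least $\gamma a/4$ discovered vertices remain unprocessed. They lie in one cluster, which meets $B$. So $\Pr[B\cap W=\emptyset]\le2e^{-c_1a}$ if $\theta_0\le\gamma a_0/4$.

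Now choose $B$ uniformly inside $N(v)\cap R$, a set of size at least $d/\lambda$. If $\theta_v(W)<\theta_0$, then $B$ misses $W$ with probability at least $(1-2\lambda\theta_0)^a$. Take $\theta_0$ so small that this exceeds $e^{-c_1a/2}$. ∎

Next we merge these clusters by sprinkling. This is the only place where the cut condition is used beyond its consequence $d\ge C_0\log n$.

Let $R$ now be random, with the following properties for some constants $c_0,\gamma>0$ and some $p'\le\lambda/d$:

$$\Pr[v\in R\mid R\setminus v]\ge c_0\text{ always},\qquad p'|N(v)\cap R|\ge1+\gamma\text{ for all $v$ w.h.p.}\tag{8}$$

Let $\omega$ be $p'$-percolation inside $R$. Choose a small $\alpha>0$ with $(1-2\alpha)^2(1+\gamma)>1+\gamma/2$. Take $\theta_0$ from Lemma 10 for $\gamma/2$, and fix $\eta,\zeta\in(0,\theta_0)$.

Realize $\omega$ as the restriction to $R$ of a union of independent percolations $\xi_1,\dots,\xi_4$ on $E$. The first has parameter $(1-\alpha)p'$. The other three have a common parameter, which is at least $\alpha p'/3$. Form $R_1$ by keeping each vertex of $R$ with probability $1-\alpha$, and let $\omega_1$ be the restriction of $\xi_1$ to $R_1$.

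A *piece* is a cluster of $\omega_1$ with at least $L=\zeta\kappa$ vertices. Let $W$ be the union of the pieces, and put

$$\Phi=\sum_v(\theta_0-\theta_v(W))_+.$$

**Lemma 11.** *(i) W.h.p. $\Phi=0$. This remains true if $1-\alpha$ is replaced by $1-2\alpha$ in the definitions of $R_1$ and $\xi_1$.*

*(ii) W.h.p. $W$ lies in a single cluster of $\omega$, and $\mathcal N=1$.*

*(iii) $\mathrm E[q^{2\mathcal N}\mid R_1,\omega_1]\le Ce^{C_1\Phi/\kappa}$, where $C_1$ does not depend on $\zeta$.*

*Proof.* Part (i) follows from Chernoff's bound for $R_1$ and Lemma 10. For the other parts, condition on $(R_1,\omega_1)$. If $W=\emptyset$, then $\Phi=\theta_0n$ and $\mathcal N\le n/(\eta d)$, so (iii) holds. Assume $W\ne\emptyset$. Call $v$ *poor* if $\theta_v(W)<\theta_0/2$. There are $b\le2\Phi/\theta_0$ poor vertices.

*Labels.* Label each vertex of $W$ by its piece, and label poor vertices outside $W$ by arbitrary pieces. Every other vertex $v$ has a $\xi_2$-edge to $W$ with probability at least $c$. If it does, choose such an edge uniformly. If not, choose uniformly among all edges of $G$ from $v$ to $W$. Label $v$ by the piece at the other end. By symmetry, the label is independent of whether a $\xi_2$-edge exists.

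Call $v$ *attached* if $v\in W$, or if $v$ is not poor, lies in $R$ and has a $\xi_2$-edge to $W$. An attached vertex is connected in $\omega$ to its label. By Bayes' rule, $\Pr[v\in R\mid R\setminus v,R_1]\ge\alpha c_0$. So, given the labels, the attached set dominates an independent sample of the non-poor vertices with constant density.

*Cuts.* A *link* is a $\xi_3$-edge between attached vertices. Consider cuts that split no label class, and call one *dead* if no link crosses it.

A cut with $k\ge2bd$ edges has at least $k/2$ edges between non-poor vertices. In the independent sample, the expected number of links among these edges is $\Theta(k/d)$. The expected number of pairs of such links sharing a vertex is $O(k/d)$. By Janson's inequality, the cut is dead with probability at most $e^{-c_2k/d}$, where $c_2$ does not depend on $\zeta$.

By (2), each of these cuts has at least $Ld/2$ edges. Karger and Stein [19] showed that, for integer $j$, a connected multigraph on at most $n$ vertices has at most $n^{2j}$ cuts within a factor $j$ of the minimum. Apply this with the label classes contracted. For $k\ge\max\{2bd,Ld/2\}$ and large $C_0$,

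$$\Pr[\text{some dead cut has at least $k$ edges}]\le e^{-c_2k/(2d)}\sum_{j\ge1}n^{2j+2}e^{-c_2jL/4}\le e^{-c_2k/(2d)}.$$

Merge the label classes along links into *groups*, and let $Kd$ be the number of edges between different groups. If there are at least two groups, a random bipartition of them shows that some dead cut has at least $Kd/2$ edges. Hence

$$\Pr[K\ge4b+z]\le e^{-c_2z/4}\qquad(z\ge L).\tag{9}$$

If $b=0$, then w.h.p. there is only one group.

*Counting big clusters.* At most $1+2K/\kappa$ groups have size at least $d/2$. Let $W'$ be the part of $W$ in these groups. It meets at most $1+2K/\kappa$ clusters of $\omega$. The other groups have total size at most $4K$. Call $v$ *weak* if $\theta_v(W')<\theta_0/4$. There are at most $b'=b+16K/\theta_0$ weak vertices.

Reveal everything except the $\xi_4$-edges between $W'$ and its complement. Consider the big components of $\omega$ restricted to $V\setminus W'$. At most $2b'/(\eta d)$ of them have a majority of weak vertices. Each of the others sends at least $\eta\theta_0d^2/8$ edges of $G$ to $W'$. It therefore stays separate from $W'$ with probability at most $e^{-cd}$, independently of the rest. Thus

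$$\mathcal N\le1+C(b+K)/\kappa+\mathcal N',$$

where $\mathcal N'$ is conditionally dominated by $\mathrm{Bin}(n,e^{-cd})$ and $C$ does not depend on $\zeta$. With (9) and $L\le\kappa$, this proves (iii).

Finally, w.h.p. $\Phi=b=K=0$ and there is one group. Then $W$ lies in one cluster, which is big because $|W|\ge\theta_0d$. This proves (ii). ∎

Call a cluster $K$ *dominating* if $\theta_v(K)\ge\theta_0$ for all $v$.

**Corollary 12.** *Let $\lambda>q$. There are $\alpha_0,\theta_0>0$ such that the following hold.*

*(i) Let $\omega$ contain a $(1-\alpha_0)\hat p$-percolation. Let $|S|\le\ell$, and let $U$ contain each vertex independently with probability at most $\alpha_0$, independently of $\omega$ and the percolation. Then w.h.p. $\omega-(S\cup U)$ has a dominating cluster.*

*(ii) Let $\omega\sim\mu$, where $\mu$ has an increasing density, and let $\eta<\theta_0$. Then w.h.p. $\mathcal N=1$ and every $\omega-w$ has a big cluster.*

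*Proof.* Take $(1-\alpha_0)^2\lambda/q>1$. For (i), apply Lemma 11 with $R=V\setminus U$, and then use (3) to remove $S$.

In (ii), every edge is open with conditional probability at least $\hat p$. So (i) gives the claim about $\omega-w$. Form $\omega'$ by keeping each open edge with probability $1-\alpha_0$. By (i), w.h.p. $\omega'$ has a dominating cluster $K$.

Given $\omega'$ and the other edges of $\omega$, each edge is open in $\omega$ with probability at least $\alpha_0\hat p$. Reveal $\omega$ on $V\setminus K$. Each big component found there sends at least $\eta\theta_0d^2$ edges of $G$ to $K$, so w.h.p. it is joined to $K$. ∎

### 3.7 Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* In both cases $\bar\theta=\theta^*$. Put $\varepsilon_1=(1-\rho_0)\varepsilon/4$ and

$$Y_w=\sigma_w-F(\lambda x_w)-\varepsilon_1.$$

In case (a), let $\nu=h\hat\pi$. Since $h(\omega-w)$ is $\mathcal F_w$-measurable, (C1) gives $\nu(Y_wf)\le C\delta_w$ for all $\mathcal F_w$-measurable $f\in[0,1]$.

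In case (b), take $\eta$ so small that the error in (C2) is below $\varepsilon_1$. Let $\mathcal G$ be the event that $\omega$ has no big green cluster. Let $\mathcal G_w\supseteq\mathcal G$ be the same event for $\omega-w$. By Corollary 12(ii), $\mathcal G_w\setminus\mathcal G$ is negligible under $h\hat\pi$. Let $\nu$ be the restriction of $h\hat\pi$ to $\mathcal G$. Applying (C2) with the test function $f\mathbf 1_{\mathcal G_w}$ gives $\nu(Y_wf)\le C\delta_w$, up to a negligible term.

Changing one color changes $\sum_{w\in N(v)}Y_w$ by $O(1)$. So by Lemma 8, the event

$$\mathcal V_v=\{x_v\ge(AF(\lambda x))_v+2\varepsilon_1\}$$

has $\nu$-measure at most $C(A\delta)_v$, up to a negligible term.

Let $z_v=(x_v-\theta^*-\varepsilon/2)_+$. By (4), $z_v\le\rho_0(Az)_v+\mathbf 1_{\mathcal V_v}$. Summing over $v$ gives $\sum_v\nu(z_v)\le CD(\mu)$, up to a negligible term.

Now fix $\omega\in\mathcal U_v$, with witnesses $K,K'$. In case (b), we may assume that $\omega$ has exactly one big cluster. With probability at least $q^{-3}$, the clusters $K$, $K'$ and, in case (b), the big cluster are all red. Given this, $x_v$ has mean greater than $\theta^*+\varepsilon$. Hence $\nu(z_v)\ge\frac{\varepsilon}{2q^3}\mu(\mathcal U_v)$, up to a negligible term. ∎

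*Proof of Lemma 7.* We remove a few sparse random layers of vertices and restore them one at a time. Each layer performs one iteration of $\theta\mapsto F(\lambda\theta)$.

Take $\alpha_0,\theta_0$ from Corollary 12, decreasing $\theta_0$ so that $\theta_0<\theta^*-\varepsilon$. Choose $\varepsilon_1>0$ with $F(\lambda\theta)\ge\theta+4\varepsilon_1$ on $[\theta_0,\theta^*-\varepsilon]$. Let $k=\lceil1/\varepsilon_1\rceil$, and choose $\alpha>0$ with $k\alpha\le\min\{\alpha_0,\varepsilon_1/10\}$.

Fix $S$. Independently place each vertex outside $S$ in at most one of $U_1,\dots,U_k$, with probability $\alpha$ for each. Put

$$\omega_j=\omega-(S\cup U_{j+1}\cup\dots\cup U_k),\qquad N_j(v)=N(v)\cap U_j.$$

Let $K_0$ be a dominating cluster of $\omega_0$, chosen by a fixed rule, and let $K_j$ be the cluster of $\omega_j$ containing it. If $\omega_0$ has no dominating cluster, let all $K_j$ be empty. Define

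$$t_j=\min\{\theta_0+j\varepsilon_1,\ \theta^*-\varepsilon\},\qquad e_j(v)=\Pr[\theta_v(K_j)<t_j].$$

By Corollary 12(i), $e_0\le\beta$ up to a negligible term. For $j\ge1$ we use three estimates, each up to a negligible probability.

1. Given $\omega$ and the later layers, $U_j$ is an independent sample of the remaining vertices. These include all but $\varepsilon_1d/4$ neighbors of $v$. By Chernoff's bound and a union bound over the clusters of $\omega_j$, we have $|N_j(v)|\ge\alpha d/2$, and the fraction of $N_j(v)$ lying in $K_j$ is at most $\theta_v(K_j)+\varepsilon_1$.

2. Fix the layers. For $w\in U_j$, let
$$Y_w=F(\lambda\theta_w(K_{j-1}))-\mathbf 1\{w\text{ has an open edge to }K_{j-1}\}.$$
The set $K_{j-1}$ is determined by $\omega-w$ and lies inside one of its clusters. By (5) and the convexity of $\varphi$, we have $\pi(Y_w\mid\omega-w)\le0$. The other variables $Y_{w'}$ are determined by $\omega-w$. By Lemmas 4(ii) and 8, the average of $Y_w$ over $N_j(v)$ is below $\varepsilon_1$, except with probability $C(A\delta)_v$.

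3. By Markov's inequality, at most an $\varepsilon_1$-fraction of the vertices $w\in N_j(v)$ have $\theta_w(K_{j-1})<t_{j-1}$, except with probability $C(Ae_{j-1})_v$.

A vertex of $U_j$ with an open edge to $K_{j-1}$ belongs to $K_j$. So when all three estimates hold, $\theta_v(K_j)\ge F(\lambda t_{j-1})-3\varepsilon_1\ge t_j$. By induction, up to a negligible term,

$$e_k\le C\sum_{i=1}^kA^i\delta+C\beta.$$

This bound does not depend on $S$, and $t_k=\theta^*-\varepsilon$.

If at least $3n/4$ vertices $w$ have $\theta_w(K_k)\ge t_k$, then $|K_k|\ge\frac34\cdot\frac{11}{12}\theta^*n$, so $K_k$ is giant. Therefore $\mu(\mathcal L_v^S)\le e_k(v)+\frac4n\sum_we_k(w)$. Sum over $v$. ∎

### 3.8 Proof of Theorem 3

**Part (i).** Lemma 6 with $\mu=\pi$ covers $\lambda>\lambda_c$, and also $q=2$ with $\lambda<2$. The case $\lambda<q<2$ follows by comparison with $q'=2$ and $\lambda'\in(2\lambda/q,2)$.

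Let $q>2$ and $\lambda<\lambda_c$. By (C1) and Holley's criterion, the red set is dominated by $\nu_0$. So by Lemma 9, w.h.p. $x_v\le\varepsilon/2$. On $\mathcal U_v$, the conditional mean of $(x_v-\varepsilon/2)_+$ given $\omega$ is at least $\varepsilon/(2q^2)$. Hence $\pi(\mathcal U_v)$ is negligible.

**Part (ii).** For $q\le2$, apply Lemma 7 with $\mu=\pi$ and $\beta=0$. By part (i), w.h.p. there is at most one giant cluster, so the claim follows.

Now let $q>2$ and $\lambda>\lambda_c$. Here $\hat p$-percolation may be subcritical, so we need another way to find the giant cluster. Let $\tilde\pi$ be $\hat\pi$ conditioned on all big clusters being red. Its edge marginal is proportional to $q^{-\mathcal N}\pi$. By Cauchy–Schwarz, every event $\mathcal B$ concerning $\omega$ satisfies

$$\pi(\mathcal B)\le\tilde\pi(q^{\mathcal N}\mathbf 1_{\mathcal B})\le\tilde\pi(q^{2\mathcal N})^{1/2}\,\tilde\pi(\mathcal B)^{1/2}.\tag{10}$$

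Let $\mathcal B$ be the event that (ii) fails. We bound the two factors separately.

*The event $\mathcal B$ is negligible under $\tilde\pi$.* The value $x_v=\theta^*$ corresponds to the red density $r^*=(1+(q-1)\theta^*)/q$. The fixed point equation can be written as $\theta^*=r^*(1-e^{-\lambda\theta^*})$, so $\lambda r^*>1$. Put $\gamma=(\lambda r^*-1)/2$. By Lemma 9 there is $s>0$ such that, w.h.p. under $\nu_s$, all $v$ satisfy

$$x_v\ge\theta^*-\varepsilon/2,\qquad p|N(v)\cap R|\ge1+\gamma.\tag{11}$$

Given $\mathcal F_v$, the conditioning in $\tilde\pi$ only removes configurations in which $v$ is green. So for small $\eta$, (C2) shows that the odds of red are at least $e^{\lambda x_v-s/2}/(q-1)$. Hence $R$ dominates $\nu_s$, and (11) holds w.h.p. under $\tilde\pi$. The edges inside $R$ still form a $p$-percolation, and (8) holds with $p'=p$. By Lemma 11(ii), w.h.p. $\mathcal N=1$.

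Given $\omega$ with a single big cluster $K$, the mean of $x_v$ is $\theta_v(K)$, and $x_v\ge-1$. If $\theta_v(K)<\theta^*-\varepsilon$, then (11) fails with conditional probability at least $\varepsilon/4$. So $\tilde\pi(\mathcal B)$ is negligible.

*The moment $\tilde\pi(q^{2\mathcal N})$ is bounded.* By Lemma 11(iii), it suffices to show $\mathrm Ee^{C_1\Phi/\kappa}\le2$. Let $\mathbb Q$ be the law of $(R,R_1,\omega_1)$ reweighted by $e^{C_1\Phi/\kappa}$. Since

$$\mathbb Q(\Phi=0)=\frac{\Pr[\Phi=0]}{\mathrm Ee^{C_1\Phi/\kappa}},$$

it is enough to prove $\mathbb Q(\Phi=0)\ge1/2$.

Changing one edge of $\omega_1$ changes $W$ by at most $2L$ vertices. It therefore changes $C_1\Phi/\kappa$ by at most $\varepsilon_2=2C_1\zeta$. Adding a vertex to $R_1$ adds an independent set of edges, of mean size at most $\lambda$. By Jensen's inequality, this multiplies the expected weight by at least $e^{-\lambda\varepsilon_2}$. The same is then true of adding a vertex to $R$.

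Because $C_1$ does not depend on $\zeta$, we can make $\varepsilon_2$ as small as we wish. Holley's criterion then shows that under $\mathbb Q$:

- $R$ dominates $\nu_s$;
- given $R$, the set $R_1$ dominates an independent $(1-2\alpha)$-sample of $R$;
- given both, $\omega_1$ dominates $(1-2\alpha)p$-percolation inside $R_1$.

The event $\{\Phi=0\}$ is increasing in $\omega_1$, so Lemma 11(i) gives $\mathbb Q(\Phi=0)\ge1/2$. By (10), $\pi(\mathcal B)$ is negligible. ∎

### 3.9 Lower bounds

*Proof of the lower bound in Theorem 1(a).* Apply Proposition 5 with $h=|\omega|/\pi(|\omega|)$. Then $D(\mu)=1$ and $M(\mu)=\operatorname{Var}_\pi(|\omega|)/\pi(|\omega|)$. Since $h\le Cd$, the term $\operatorname{err}(\mu)$ is negligible. Hence $\operatorname{Var}_\pi(|\omega|)=O(n)$.

Couple the chain $X_t$ started from $E$ with a stationary chain $Z_t\subseteq X_t$. Take $t=\lfloor\frac14m\log n\rfloor$. By Chebyshev's inequality, with probability $1-o(1)$ at least $n^{3/4}$ edges outside $Z_0$ have never been updated. These edges lie in $X_t\setminus Z_t$. So $|X_t|\ge\pi(|\omega|)+n^{3/4}/2$ with probability $1-o(1)$, whereas this event has $\pi$-probability $o(1)$. ∎

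*Proof of Theorem 1(b).* Here $q>2$ and $\lambda_s<\lambda<q$. Give each vertex an independent mark, red with probability $1/q$ and green otherwise. Let $\mathbb P$ be the product of $\pi$ and the law of the marks.

Consider the chain that, with equal probabilities, makes a heat-bath step or resamples a random mark. Its spectral gap is $\frac12\min\{\mathrm{gap},1/n\}$, where $\mathrm{gap}$ is that of the heat-bath dynamics. It suffices to find two disjoint sets whose outgoing flows are negligible relative to their measures, since one of them has measure at most $1/2$.

Color the big clusters red, and give every other cluster the mark of its least vertex. Under $\mathbb P$, the law of $(\omega,\sigma)$ is proportional to $q^{\mathcal N}\tilde\pi$. One step changes $\mathcal N$ by at most $1$ and each $x_v$ by at most $4\eta$.

*The ordered set.* Choose $\theta_1\in(0,\theta^*)$ with $F(\lambda\theta)>\theta$ on $[\theta_1,\theta^*)$. Put $\underline x=\min_vx_v$ and

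$$\mathcal A=\{\mathcal N=1,\ \underline x\ge\theta_1\}.$$

As before, $\lambda r^*>1$. Take $\varepsilon<(\theta^*-\theta_1)/2$ so small that $\underline x\ge\theta^*-\varepsilon$ implies $p|N(v)\cap R|\ge1+\gamma$ for all $v$, for some $\gamma>0$. Choose $\varepsilon_1>0$ with $F(\lambda\theta)>\theta+2\varepsilon_1$ on $[\theta_1,\theta^*-\varepsilon]$. Then take $\eta\le\varepsilon/4$ small.

Let $\nu=\tilde\pi(\cdot\mid\underline x\ge\theta_1)$. This further conditioning can only raise the odds of red. So by (C2), $F(\lambda x_w)-\sigma_w-\varepsilon_1$ has nonpositive $\nu$-conditional mean given $\mathcal F_w$. By Lemma 8, w.h.p. $\underline x\ge F(\lambda\underline x)-2\varepsilon_1$, which forces $\underline x\ge\theta^*-\varepsilon$. Thus (8) holds under $\nu$. By Lemma 11(ii), the set

$$\mathcal A_0=\{\mathcal N=1,\ \underline x\ge\theta^*-\varepsilon\}$$

occurs w.h.p. under $\nu$.

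It follows that $\mathcal E=\{\mathcal N\le2,\ \underline x\ge\theta_1\}\setminus\mathcal A_0$ has negligible $\mathbb P$-measure relative to $\mathbb P(\mathcal A)$. Every step leaving $\mathcal A$ starts or ends in $\mathcal E$. So the flow out of $\mathcal A$ is at most $2\mathbb P(\mathcal E)$.

*The disordered set.* Let $\mathcal A'=\{\mathcal N=0\}$, and let $\mathcal D$ be the event that all clusters have at most $2\eta d$ vertices. A step leaving $\mathcal A'$ ends in $\mathcal D\setminus\mathcal A'$. So it suffices to show that $\pi(\mathcal N\ge1\mid\mathcal D)$ is negligible.

Under $\pi(\cdot\mid\mathcal D)$, explore a cluster one vertex at a time, revealing only edges to undiscovered vertices. When $v$ is processed, condition also on $\omega-v$. At most one edge at $v$, its parent edge, is known to be open. All other information about the edges at $v$ is a decreasing event, and by FKG we may drop it when bounding the number of children from above.

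Put $u=p/(1-p)$ and let $1\le z\le2$. A cluster of $\omega-v$ contains $k\le2\eta d$ neighbors of $v$. If it does not contain the parent, the number of open edges from $v$ to it has generating function

$$\frac{q-1+(1+uz)^k}{q-1+(1+u)^k}\le\exp\Big(\frac{ku}{q}e^{2uk}(z-1)\Big).$$

The other edges to the parent's cluster contribute a factor of at most $e^{2\eta\lambda(z-1)}$. So the number of children has conditional generating function at most $e^{a(z-1)}$, where $a=\lambda/q+O(\eta+1/d)<1$.

Choose $z\in(1,2]$ with $e^{a(z-1)}<z$. The cluster has more than $j$ vertices with probability at most $(e^{a(z-1)}/z)^j$. Take $j=\lfloor\eta d\rfloor$ and sum over the starting vertex. ∎

## 4 Contributions

For every real $q>1$, the three mean field thresholds describe both the equilibrium and the heat-bath dynamics on all regular graphs with $\kappa\ge C_0\log n$. On these graphs, the dynamics from the appropriate extremal start is an $O(m\log n)$-step sampler at every $\lambda\ne\lambda_c$. This includes the low temperature range inside the metastability window, and graphs as far from expanders as a ring. For integer $q$, it also yields samples from the Potts model.

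Two parts of the method may be useful elsewhere. Lemma 4 turns an equilibrium argument into a mixing bound, as long as that argument loses only linearly in the errors of the local Gibbs equations. The reweighting in Section 3.8 locates a first-order transition without a contour expansion and without taking $q$ large.

Several cases remain outside our results. We do not determine the worst-case mixing time at $\lambda_s$ or $\lambda_S$, and we give no sampler at $\lambda_c$. Hypothesis (1) excludes bounded-degree graphs and the hypercube. The example in Section 3.1 shows that some cut condition is needed, but we have not shown that the order $\log n$ in (1) is optimal.
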